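# Optimal Rates for Distributed Cooperative Learning with Compressed Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents who seek the best of $m$ hypotheses over a network with spectral gap $\delta$, when every message passes through a possibly biased compression operator of ratio $\omega$. In the guarantee of Toghani and Uribe, the transient caused by the network and the compression has order $\sqrt{nm}\,\omega^{-2}\delta^{-4}$. We give an update rule with one compressed message per round whose transient is $\omega^{-1}\delta^{-1/2}$ times a single logarithm. This transient adds to the sample complexity of a centralized observer, and the guarantee holds with high probability over both the observations and the compression. A lower bound for arbitrary protocols shows that the resulting learning time is worst-case optimal up to constants over a polynomial range of parameters. The main tool is a single-loop compressed gossip method that needs $O(\omega^{-1}\delta^{-1/2}\log(1/\varepsilon))$ rounds, a factor $\log(1/\delta)$ fewer than the best earlier bound. We also show that the original rule, with a larger stepsize, has a transient of order $(\delta^{-1}+\sqrt m)/\omega$ up to logarithms.

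## I. Introduction

In cooperative learning, the agents of a network observe private signals and look for the hypothesis that best fits their pooled data. Non-Bayesian rules do this by combining local Bayesian updates with averaging among neighbors [2]. For exact communication, finite-time guarantees are given in [3], [4], and limits on decentralized decision-making are studied in [5]. Exact communication is expensive when there are many hypotheses, which motivates sparse and quantized rules such as [6].

Toghani and Uribe [1] gave a rule that accepts any contractive compression operator and allows the agents' locally best hypotheses to conflict. Let $C_1$ be the gap between the best and second-best objective values, and let $G$ bound the magnitudes of the log-priors and log-likelihoods. Their main theorem states that, with probability $1-\rho$ and for $t\ge 8G^2\log(1/\rho)/C_1^2$, the belief in a non-optimal hypothesis $\theta_v$ satisfies

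$$\mathbb E_\zeta[\log\tilde\mu_i^t(\theta_v)]\le-\frac t2C_1+C_2,\qquad C_2=O\Big(\frac{G\sqrt{nm}}{\omega^2\delta^4}\Big).\tag{1}$$

Here $\mathbb E_\zeta$ averages over the compression. They left the improvement of $C_2$ open, and we know of no later improvement of (1) itself.

The underlying averaging problem has seen more progress. The rule in [1] builds on CHOCO-Gossip [7], whose original bound is $O(\omega^{-1}\delta^{-2}\log(1/\varepsilon))$ rounds for accuracy $\varepsilon$. Zhang, You, and Xie [8] replaced $\delta^{-2}$ by $\delta^{-1}$. Momentum was added in [9], with a guarantee that requires nearly lossless compression, $\sqrt{1-\omega}=O(n^{-2})$. The best bound we know for arbitrary $\omega$ is $O(\omega^{-1}\delta^{-1/2}\log(1/\delta)\log(1/\varepsilon))$, for the Ascent-gossip method of Yang et al. [10]. That method runs an inner loop of compressions at every momentum step, to make the relative error polynomially small in $\delta$. The online regret bounds derived from it match the lower bounds of [11] up to logarithmic factors in $n$ and $1/\delta$.

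This paper makes three contributions:

- We give a compressed gossip method with no inner loop that needs $O(\omega^{-1}\delta^{-1/2}\log(1/\varepsilon))$ rounds. It yields a learning rule whose beliefs concentrate after
$$O\Big(\frac{G^2\log(m/\rho)}{nC_1^2}+\frac1{\omega\sqrt\delta}\log\frac{nm}{\rho\omega\delta}\Big)$$
rounds. From then on, (1) holds with $C_2=G$ and without the expectation.
- We prove a lower bound for all protocols. Over a polynomial range of parameters it matches both terms, including their logarithms.
- For the rule of [1], with only the stepsize changed, we prove (1) with $C_2=\tilde O(G(\delta^{-1}+\sqrt m)/\omega)$.

Section II gives the model, the algorithm, and the results. Sections III and IV prove the asymptotic and non-asymptotic guarantees. Section V proves the lower bound, and Section VI concludes. The lemmas are proved in the Appendix.

**Notation:** Let $[n]=\{1,\dots,n\}$ and $\Pi=\frac1n\mathbf 1\mathbf 1^\top$. In an $n\times m$ matrix, rows correspond to agents and columns to hypotheses. We use $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute row sum. Logarithms are natural, and $\tilde O$ hides logarithmic factors in $n$ and $1/\delta$.

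## II. Problem Setup And Main Results

We first recall the model of [1], then describe our algorithm and state the theorems.

**Communication Network Structure:** There are $n\ge2$ agents on a fixed, connected, undirected graph. The mixing matrix $A$ is symmetric, doubly stochastic, and supported on the edges and the diagonal. Its spectral gap is $\delta=1-|\lambda_2(A)|\in(0,1]$, where $\lambda_2$ is the second eigenvalue in magnitude. The eigenvalues of $L=I-A$ on $\mathbf 1^\perp$ therefore lie in $[\delta,2]$.

**Social Learning Problem:** At each time $t\ge1$, agent $i$ observes a signal $s_i^t$ drawn from an unknown distribution $f_i$. Signals are independent across agents and times. The agent knows likelihoods $\ell_i(\cdot|\theta)$ for $\theta\in\Theta=\{\theta_1,\dots,\theta_m\}$. The common goal is to find

$$\Theta^\star=\arg\min_{\theta\in\Theta}F(\theta),\qquad F(\theta)=\frac1n\sum_{i=1}^nD_{\rm KL}\big(f_i\,\|\,\ell_i(\cdot|\theta)\big).$$

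We assume $\Theta^\star\ne\Theta$. We write $C(\theta_v)=F(\theta_v)-\min F$ and $C_1=\min_{\theta_v\notin\Theta^\star}C(\theta_v)$. Agent $i$ starts from prior weights $\mu_i^0$ and holds at time $t$ a probability vector $\tilde\mu_i^t$ on $\Theta$, its belief.

**Compression Operator:** Each message is the output of an operator $Q$ on $\mathbb R^m$ satisfying

$$\mathbb E_\zeta\|Q(x)-x\|^2\le(1-\omega)\|x\|^2\quad\text{for all }x,\qquad\omega\in(0,1].\tag{2}$$

Its internal randomness $\zeta$ is independent across calls and independent of the signals. On matrices, $Q$ acts row by row. Examples are top-$k$, rand-$k$, and rescaled stochastic quantization.

Let $U^0_{iv}=\log\mu_i^0(\theta_v)$, and let $U^t_{iv}=\log\ell_i(s_i^t|\theta_v)$ for $t\ge1$. In logarithmic coordinates, the rule of [1] starts from $X^0=U^0$, $\hat X^0=0$ and reads

$$\hat X^{t+1}=\hat X^t+Q(X^t-\hat X^t),\qquad X^{t+1}=X^t-\gamma L\hat X^{t+1}+U^{t+1},\qquad\tilde\mu_i^t(\theta_v)\propto e^{X^t_{iv}}.\tag{3}$$

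**Main Algorithm:** We change (3) in two ways. Each agent keeps a momentum vector, which it never transmits. Observations enter in blocks of $\tau$ rounds, a device taken from decentralized online learning [10], [12].

> **Algorithm 1: Accelerated Learning with Compressed Beliefs**
>
> **Input:** block length $\tau\ge1$, stepsize $\gamma=\omega/60$, and $\sigma=\sqrt\delta$.
>
> Agent $i$ sets $x_i=\log\mu_i^0$ and $\tilde\mu_i\propto\mu_i^0$. Its momentum $M_i$, its buffer $b_i$, and all copies $\hat x_j$ start at zero. In round $t=1,2,\dots$, all agents do the following in parallel.
>
> 1. Send $q_i=Q(x_i-\hat x_i)$ to the neighbors.
> 2. Set $\hat x_j\leftarrow\hat x_j+q_j$ for $j=i$ and for every neighbor $j$. Let $g_i=\sum_jA_{ij}(\hat x_i-\hat x_j)$.
> 3. Set $x_i\leftarrow x_i+\gamma((1-\sigma)M_i-g_i)$, and then $M_i\leftarrow M_i-\gamma(\sigma M_i+g_i)$.
> 4. Observe $s_i^t$ and set $b_i\leftarrow b_i+\log\ell_i(s_i^t|\cdot)$.
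> 5. If $\tau$ divides $t$, set $\tilde\mu_i\propto\exp(x_i)$, then $x_i\leftarrow x_i+b_i$, and then $b_i\leftarrow0$.
>
> **Output:** the belief $\tilde\mu_i^t$ held at the end of round $t$.

In matrix form, with $X^0=J^0$ and $\hat X^0=M^0=0$,

$$\begin{aligned}\hat X^{t+1}&=\hat X^t+Q(X^t-\hat X^t),&M^{t+1}&=M^t-\gamma(\sigma M^t+L\hat X^{t+1}),\\Y^{t+1}&=X^t+\gamma\big((1-\sigma)M^t-L\hat X^{t+1}\big),&X^{t+1}&=Y^{t+1}+J^{t+1}.\end{aligned}\tag{4}$$

The inputs are $J^0=U^0$, $J^{k\tau}=\sum_{s=(k-1)\tau+1}^{k\tau}U^s$ for $k\ge1$, and $J^t=0$ otherwise. For $k\ge1$ and $k\tau\le t<(k+1)\tau$, we have $\tilde\mu_i^t(\theta_v)\propto\exp(Y^{k\tau}_{iv})$. As in [1], [7], an agent may store $\sum_jA_{ij}\hat x_j$ in place of its neighbors' copies, so $O(m)$ memory suffices.

**Assumption 1.** There is $\alpha\in(0,1)$ such that, for all $i$ and $\theta$, we have $\mu_i^0(\theta)\in[\alpha,1]$, and $\ell_i(s|\theta)\in[\alpha,1]$ whenever $f_i(s)>0$. We set $G=\log(1/\alpha)$.

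This is the assumption of [1]. The upper bound on $\ell_i$ is automatic for probability mass functions and is also used there. Prior weights need not sum to one, so a uniform prior can be entered as $\mu_i^0\equiv1$. Throughout, let

$$\tau_0=\frac{1200}{\omega\sqrt\delta},\qquad\Lambda=\log(en),\qquad\gamma_0=\frac{\omega}{36\log(14\Lambda)}.$$

The first result gives the asymptotic rate of [1, Theorem 1] along almost every run, with no average over the compression.

**Theorem 1 (Asymptotic Convergence).** *Assume (2) and Assumption 1. Run Algorithm 1 with any $\tau\ge1$, or the rule (3) with $0<\gamma\le\gamma_0$. Then, almost surely, for all $i\in[n]$, $\theta_v\notin\Theta^\star$, and $\theta_w\in\Theta^\star$,*

$$\lim_{t\to\infty}\frac1t\log\frac{\tilde\mu_i^t(\theta_v)}{\tilde\mu_i^t(\theta_w)}=-C(\theta_v).$$

Our main result is the following finite-time guarantee.

**Theorem 2 (Non-Asymptotic Convergence Rate).** *Assume (2) and Assumption 1. Fix $\rho\in(0,1)$ and $\theta_w\in\Theta^\star$. Run Algorithm 1 with $\tau=\lceil\tau_0\log(80n^2m\tau_0/\rho)\rceil$, and let*

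$$T(\rho)=\max\Big\{\frac{40G^2}{nC_1^2}\log\frac{2m}\rho,\ 10\tau\Big\}.$$

*With probability at least $1-\rho$ over the signals and the compression, the following holds simultaneously for all $t\ge T(\rho)$, $i\in[n]$, and $\theta_v\notin\Theta^\star$:*

$$\tilde\mu_i^t(\theta_v)\le\frac{\tilde\mu_i^t(\theta_v)}{\tilde\mu_i^t(\theta_w)}\le\exp\Big(-\frac t2C(\theta_v)+G\Big).$$

*For uniform priors, the term $G$ in the exponent can be dropped.*

The algorithm does not need to know $C_1$, $\alpha$, or a time horizon. The next theorem improves (1) for the original rule.

**Theorem 3 (Non-Asymptotic Convergence Rate: Original Rule).** *Assume (2) and Assumption 1. Fix $\rho\in(0,1)$ and run (3) with $0<\gamma\le\gamma_0$. With probability at least $1-\rho$ over the signals, the following holds simultaneously for all $t\ge8G^2\log(m/\rho)/(nC_1^2)$, $i\in[n]$, and $\theta_v\notin\Theta^\star$:*

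$$\mathbb E_\zeta[\log\tilde\mu_i^t(\theta_v)]\le-\frac t2C(\theta_v)+G\Big(\frac{3\Lambda}{\gamma\delta}+\frac{600\sqrt{m(1-\omega)}}{\omega}\Lambda^2\log^2\frac2\delta\Big).$$

*If $Q$ is deterministic, the expectation can be removed.*

At $\gamma=\gamma_0$ this gives $C_2=\tilde O(G(\delta^{-1}+\sqrt m)/\omega)$. The $m$ in $\log(m/\rho)$ comes from a union bound and can be omitted for a single fixed $\theta_v$.

For the lower bound, a *protocol* is any synchronous procedure in which, in each round, every agent chooses a vector, applies $Q$ to it once, and sends the result to its neighbors. The choice may depend on everything the agent has seen and on shared randomness. The protocol may know the graph, the operator, and all likelihoods, but not the $f_i$.

**Theorem 4 (Lower Bound).** *There are absolute constants $c,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, $\omega\in(0,1]$, and $n_0\ge24/\sqrt\delta$. Then there are a network with $n\in[n_0,2n_0]$ agents and spectral gap $\delta$, and an operator satisfying (2), for which the following holds.*

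*Let $\Delta,\rho\in(0,1/8]$ and $2\le m\le e^{n/8}$. Suppose that under some protocol each agent names the optimal hypothesis at time $t$ with probability at least $1-\rho$, on every instance with $m$ hypotheses, uniform priors, $\alpha=1/4$, a unique optimum, and $C_1\ge\Delta$. Then*

$$t\ge c\Big(\frac{\log(m/\rho)}{n\Delta^2}+\frac{\log(n\sqrt\delta)}{\omega\sqrt\delta}\Big).$$

**Corollary 1 (Optimal Learning Time).** *Fix $\kappa\in(0,1)$. In the setting of Theorem 4, suppose that $\delta\ge n^{-2+\kappa}$ and $m/(\rho\omega)\le n^{1/\kappa}$. In the worst case over networks, operators, and instances, the number of rounds needed to identify the optimal hypothesis with probability $1-\rho$ has order*

$$\frac{\log(m/\rho)}{n\Delta^2}+\frac{\log n}{\omega\sqrt\delta},$$

*with constants depending only on $\kappa$. Algorithm 1 attains this order.*

Indeed, with uniform priors, Theorem 2 makes every agent's most believed hypothesis optimal from time $T(\rho)$ on. In the stated range, both $\log(80n^2m\tau_0/\rho)$ and $\log(n\sqrt\delta)$ have order $\log n$.

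**Convergence Rate Interpretation:** The table gives the order of the number of rounds after which non-optimal beliefs are at most $\varepsilon$. It omits the common term $\log(1/(\alpha\varepsilon))/C_1$. The first two rows assume a deterministic operator. The last row concerns identification of the optimum, with constant $\alpha$.

| Result | Statistical term | Network and compression term |
|---|---|---|
| [1] | $\dfrac{G^2\log(1/\rho)}{C_1^2}$ | $\dfrac G{C_1}\cdot\dfrac{\sqrt{nm}}{\omega^2\delta^4}$ |
| Theorem 3 | $\dfrac{G^2\log(m/\rho)}{nC_1^2}$ | $\dfrac G{C_1}\cdot\tilde O\Big(\dfrac{\delta^{-1}+\sqrt m}{\omega}\Big)$ |
| Theorem 2 | $\dfrac{G^2\log(m/\rho)}{nC_1^2}$ | $\dfrac1{\omega\sqrt\delta}\log\dfrac{nm}{\rho\omega\delta}$ |
| Theorem 4 (lower bound) | $\dfrac{\log(m/\rho)}{nC_1^2}$ | $\dfrac1{\omega\sqrt\delta}\log(n\sqrt\delta)$ |

In Theorem 2 the communication term is not divided by $C_1$. For small $C_1$, the network therefore learns within a constant factor of the centralized time. On a ring, the dependence of this term on $n$ falls from $n^{8.5}$ to $n\log n$. Using the bound for Ascent-gossip [10] inside the blocks would cost a further factor $\log(1/\delta)$, and so would not give Corollary 1.

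## III. Asymptotic Convergence Analysis

As in [4], we compare each agent with a centralized observer. Fix $\theta_w\in\Theta^\star$ and define

$$\varphi_{iv}^t=\log\frac{\tilde\mu_i^t(\theta_v)}{\tilde\mu_i^t(\theta_w)},\qquad S_v^t=\frac1n\sum_{s=0}^t\sum_{j=1}^n(U_{jv}^s-U_{jw}^s).$$

Each difference $U^s_{jv}-U^s_{jw}$ lies in $[-G,G]$. The increments of $S_v^t$ are i.i.d. with mean $-C(\theta_v)$.

**Lemma 1 (Accelerated compressed gossip).** *Let $Q$ satisfy (2). Run (4) with $\gamma=\omega/60$, $\sigma=\sqrt\delta$, and arbitrary deterministic inputs $J^0,J^1,\dots$. For every $t\ge1$,*

$$\big(\mathbb E_\zeta\|(I-\Pi)Y^t\|_F^2\big)^{1/2}\le2\sum_{s=0}^{t-1}e^{-(t-s)/\tau_0}\|J^s\|_F,\qquad\Pi Y^t=\Pi\sum_{s=0}^{t-1}J^s.$$

With a single input $J^0$, the lemma gives average consensus to relative accuracy $\varepsilon$ in $\lceil\tau_0\log(2/\varepsilon)\rceil$ rounds.

The proof is in Appendix A, and its idea is as follows. Between inputs, $X-M$ moves by $\gamma M$ per round. Thus $X$ is a forecast of $X-M$ made $1/\gamma$ rounds ahead, a horizon comparable to the lag $1/\omega$ of the compressor. This forecast gives a mode of $L$ with eigenvalue $\lambda$ an extra damping $\gamma\lambda$. The compression error enters that mode with the same coefficient, so the damping absorbs it and no inner loop is needed. Such damping is known in optimization as Hessian-driven damping [13], and our energy function is of the kind used for Nesterov's method in [14].

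To apply the lemma to Algorithm 1, condition on the signals. Let $\eta_k=\|(I-\Pi)Y^{k\tau}\|_F$ and $r=e^{-\tau/\tau_0}$. Since $\|J^{j\tau}\|_F\le\sqrt{nm}\,G\tau$ for all $j\ge0$, we obtain, for $k\ge1$ and $k\tau\le t<(k+1)\tau$,

$$\big|\varphi_{iv}^t-S_v^{(k-1)\tau}\big|\le\sqrt2\,\eta_k,\qquad(\mathbb E_\zeta\eta_k^2)^{1/2}\le2\sqrt{nm}\,G\tau\,\frac r{1-r}.\tag{5}$$

For the rule (3), a Frobenius-norm argument would lose a factor $\sqrt n$. The next lemma lets us bound each agent's error separately.

**Lemma 2 (Row sums).** *Let $0<\gamma\le1/4$, $B=I-\gamma L$, and $d_k=\|\gamma LB^k\|_\infty$. With $K=10\Lambda\log(2/\delta)$,*

$$\sum_{k\ge0}d_k^2\le4\gamma\log(14\Lambda),\qquad1+\sum_{k\ge0}d_k\le K,\qquad\sum_{k\ge0}\|B^k-\Pi\|_\infty\le\frac{2\Lambda}{\gamma\delta}.$$

**Lemma 3 (Tracking error of the original rule).** *Under the hypotheses of Theorem 3, for every realization of the signals and all $i,v,t$,*

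$$\big(\mathbb E_\zeta|\varphi_{iv}^t-S_v^t|^2\big)^{1/2}\le W:=G\Big(\frac{2\Lambda}{\gamma\delta}+\frac{6K^2\sqrt{m(1-\omega)}}\omega\Big).$$

These two lemmas are proved in Appendices B and C.

*Proof (Theorem 1).* By the strong law of large numbers, $S_v^t/t\to-C(\theta_v)$ almost surely.

For Algorithm 1, (5) gives $\mathbb E\sum_k\eta_k^2/k^2<\infty$, so $\eta_k/k\to0$ almost surely. Since $(k-1)\tau/t\to1$ for $k=\lfloor t/\tau\rfloor$, the first part of (5) gives the claim.

For the rule (3), Lemma 3 gives $\mathbb E\sum_{t\ge1}|\varphi_{iv}^t-S_v^t|^2/t^2<\infty$. Hence $(\varphi_{iv}^t-S_v^t)/t\to0$ almost surely. ∎

## IV. Non-asymptotic Convergence Analysis

The centralized observer is controlled by a standard maximal form of Hoeffding's inequality, proved in Appendix D.

**Lemma 4 (Centralized concentration).** *Let Assumption 1 hold, and let $a\in(0,1)$ and $T'>0$. With probability at least $1-m\exp(-a^2nC_1^2T'/(2G^2))$,*

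$$S_v^t\le S_v^0-(1-a)\,C(\theta_v)\,t\qquad\text{for all }t\ge T'\text{ and }\theta_v\notin\Theta^\star.$$

*Proof (Theorem 2).* Write $T=T(\rho)$ and $k_0=\lfloor T/\tau\rfloor$. Let $\mathcal A_1$ be the event of Lemma 4 with $a=1/4$ and $T'=4T/5$. Then

$$\mathbb P(\mathcal A_1^c)\le m\exp\big(-nC_1^2T/(40G^2)\big)\le\rho/2.$$

Let $\mathcal A_2$ be the event that $\sqrt2\,\eta_k\le C_1k\tau/10$ for all $k\ge k_0$. The choice of $\tau$ gives $r\le\rho/(80n^2m\tau_0)\le1/2$. By (5), $\mathbb E\eta_k^2\le16nmG^2\tau^2r^2$. We also have $k_0-1\ge T/\tau-2\ge4T/(5\tau)$ and $T\ge40G^2/(nC_1^2)$. Markov's inequality now gives

$$\mathbb P(\mathcal A_2^c)\le\sum_{k\ge k_0}\frac{3200\,nmG^2r^2}{C_1^2k^2}\le\frac{4000\,nmG^2r^2\tau}{C_1^2T}\le100\,n^2m\,\tau r^2.$$

Since $\tau r=\tau e^{-\tau/\tau_0}\le\tau_0/e$, the last expression is at most $100\rho/(80e)<\rho/2$.

Suppose that both events hold. Let $t\ge T$ and $k=\lfloor t/\tau\rfloor$. Then $k\ge k_0$ and $(k-1)\tau\ge t-2\tau\ge4t/5\ge T'$. By (5),

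$$\varphi_{iv}^t\le S_v^0-\frac34\cdot\frac45\,C(\theta_v)\,t+\frac1{10}C_1t\le S_v^0-\frac t2C(\theta_v).$$

Finally, $S_v^0\le G$ in general, and $S_v^0=0$ for uniform priors. ∎

*Proof (Theorem 3).* Apply Lemma 4 with $a=1/2$ and $T'=8G^2\log(m/\rho)/(nC_1^2)$. Its event has probability at least $1-\rho$. On this event, Lemma 3 gives, for $t\ge T'$,

$$\mathbb E_\zeta[\log\tilde\mu_i^t(\theta_v)]\le\mathbb E_\zeta\varphi_{iv}^t\le S_v^t+W\le-\frac t2C(\theta_v)+G+W.$$

Substituting $K$ and using $1\le\Lambda/(\gamma\delta)$ completes the proof. ∎

## V. Lower Bound Analysis

We combine the usual distance argument for decentralized lower bounds [17] with an operator that models compression as random communication failure, following [11], [16]. See [18] for a related lower bound in uncompressed optimization. The factor $\log(n\sqrt\delta)$ comes from a subdivided expander, a standard construction that we verify in Appendix E.

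**Lemma 5 (Hard network).** *There are absolute constants $c',\delta_0>0$ such that, for $0<\delta\le\delta_0$ and $n_0\ge24/\sqrt\delta$, some graph of maximum degree three on $n\in[n_0,2n_0]$ vertices has the following properties. It carries a mixing matrix with positive diagonal and spectral gap $\delta$. For some vertex $o$ and some integer $R\ge c'\delta^{-1/2}\log(n\sqrt\delta)$, the ball $\mathcal B$ of radius $R$ about $o$ has at most $n/4$ vertices.*

We use two classical testing inequalities [20]. Suppose that a family of distributions has pairwise divergences at most $\mathcal K$, and that a test identifies each member with error probability at most $\rho$.

- For two distributions, $2\rho\ge\frac12e^{-\mathcal K}$ (Bretagnolle–Huber).
- For $m$ distributions, $(1-\rho)\log m\le\mathcal K+\log2$ (Fano).

We also use the following bound, valid for $0\le y\le1/4$:

$$D_{\rm KL}\big(\mathrm{Ber}(\tfrac12+y)\,\|\,\mathrm{Ber}(\tfrac12-y)\big)=2y\log\frac{1+2y}{1-2y}\le16y^2.\tag{6}$$

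*Proof (Theorem 4).* Take the network of Lemma 5. Let each call of $Q$ toss an independent coin that succeeds with probability $\omega$. It returns its input on success and $0$ otherwise. This operator satisfies (2).

*Two instances.* Signals take values in $\{0,1,2\}$. For every agent, let $\ell_i(\cdot|\theta_1)=\mathrm{Ber}(3/4)$ and $\ell_i(\cdot|\theta_2)=\mathrm{Ber}(1/4)$. Every other hypothesis gives the three values masses $(1/4,1/4,1/2)$.

In the instance $\mathcal I_\pm$, let $f_i=\mathrm{Ber}(1/2)$ for $i\in\mathcal B$ and $f_i=\mathrm{Ber}(1/2\pm\Delta)$ otherwise. Assumption 1 holds with $\alpha=1/4$, and

$$F(\theta_2)-F(\theta_1)=\pm\big(1-|\mathcal B|/n\big)\,2\Delta\log3.$$

On $\{0,1\}$, the likelihoods of the other hypotheses are at most those of both $\theta_1$ and $\theta_2$. Hence the unique optimum is $\theta_1$ in $\mathcal I_+$ and $\theta_2$ in $\mathcal I_-$, and $C_1\ge\Delta$ in both.

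*Network term.* Run the protocol on both instances with the same coins, the same protocol randomness, and the same signals inside $\mathcal B$. The history of an agent in $\mathcal B$ can first differ between the runs only when it receives a differing message. The sender's history must then differ already, and the sender's coin must succeed in that round.

Suppose that the history of $o$ differs by time $t$. Tracing these first differences backwards gives a walk of $R$ edges ending at $o$, together with $R$ strictly increasing rounds in which the successive senders' coins succeed. There are at most $3^R$ such walks. The probability of this event is therefore at most

$$3^R\binom tR\omega^R\le\Big(\frac{3e\omega t}R\Big)^R.$$

If $t\le R/(20\omega)$, this is less than $1/2$. Agent $o$ then gives the same answer in both runs with probability above $1/2$. Its two error probabilities sum to more than $1/2>2\rho$, a contradiction. Hence

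$$t>\frac R{20\omega}\ge\frac{c'\log(n\sqrt\delta)}{20\,\omega\sqrt\delta}.\tag{7}$$

*Confidence term.* By (6), the laws of all signals up to time $t$ under $\mathcal I_+$ and $\mathcal I_-$ have divergence at most $16nt\Delta^2$. The Bretagnolle–Huber inequality and $\rho\le1/8$ give

$$t\ge\frac{\log(1/(4\rho))}{16n\Delta^2}\ge\frac{\log(1/\rho)}{48n\Delta^2}.\tag{8}$$

*Hypothesis term.* For $m\le3$ we have $\log m\le\log(1/\rho)$, so (8) suffices. Let $m\ge4$. By Hoeffding's inequality, a Hamming ball of radius $n/4$ covers at most a fraction $e^{-n/8}$ of $\{\pm1\}^n$. We can therefore choose greedily $z^1,\dots,z^m\in\{\pm1\}^n$ at pairwise distances at least $n/4$.

Let $\ell_i(\cdot|\theta_k)=\mathrm{Ber}(1/2+z_i^k/4)$. In the $k$-th instance, let $f_i=\mathrm{Ber}(1/2+2\Delta z_i^k)$. Its unique optimum is $\theta_k$, and $C_1\ge\frac14\cdot4\Delta\log3\ge\Delta$. By (6), the pairwise divergences up to time $t$ are at most $64nt\Delta^2$. Fano's inequality gives

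$$64nt\Delta^2\ge\tfrac78\log m-\log2\ge\tfrac38\log m.\tag{9}$$

Averaging the lower bounds on $t$ from (7), (8), and (9) proves the theorem. ∎

## VI. Conclusions And Future Work

Under any contractive compression, agents can learn in the centralized time plus $O(\omega^{-1}\delta^{-1/2}\log(nm/(\rho\omega\delta)))$ rounds. In the range of Corollary 1, no protocol does better in the worst case by more than a constant factor.

Several questions remain. Outside that range, for example when $\delta$ has order $n^{-2}$, the logarithms in our upper and lower bounds differ. The lower bound uses one particular operator, so structured operators such as top-$k$ may allow faster protocols. We have not shown that the term $\sqrt m/\omega$ in Theorem 3 is necessary. The numerical constants are not optimized, and we report no experiments. Directed and time-varying networks are natural next cases.

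## Appendix

### A. Proof of Lemma 1

Since $\Pi L=0$ and $M^0=0$, we have $\Pi M^t=0$ for all $t$. Thus $V^t=Y^{t+1}-X^t$ satisfies $\Pi V^t=0$, which gives the formula for $\Pi Y^t$. Let $E^t=X^t-\hat X^{t+1}$ be the compression error.

*The energy.* Fix an orthonormal eigenbasis of $L$ on $\mathbf 1^\perp$. A *mode* consists of one basis vector, with eigenvalue $\lambda\in[\sigma^2,2]$, and one column index. For matrices $X,M$ with coordinates $x,q$ in a mode, let

$$w=\sigma x+(1-\sigma)q,\qquad\phi=\frac{w^2+q^2}\lambda+(x-q)^2+x^2,\qquad D=(\sigma+\lambda)x^2+\Big(1+\frac\sigma\lambda\Big)q^2.$$

Let $\Phi(X,M)$ be the sum of $\phi$ over all modes. It is a positive semidefinite quadratic form. Since $\sigma^2\le\lambda$, we have $\phi\le5x^2+(2+3/\lambda)q^2$ in general, and $\phi\le3x^2$ when $q=0$. Therefore

$$\Phi(X,M)\ge\|(I-\Pi)X\|_F^2,\qquad\Phi(X,0)\le3\|X\|_F^2,\qquad\sigma\phi\le5D.\tag{10}$$

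*One step in one mode.* Let $x,q,e$ be the coordinates of $X^t,M^t,E^t$. Put $g=x-e$ and $u=(1-\sigma)q-\lambda g$. In passing from $(X^t,M^t)$ to $(Y^{t+1},M^{t+1})$, the four quantities in $\phi$ change by

$$\Delta w=-\gamma\lambda g,\qquad\Delta q=-\gamma(\sigma q+\lambda g),\qquad\Delta(x-q)=\gamma q,\qquad\Delta x=\gamma u.$$

Hence

$$\Delta\phi=2\gamma\Big[-wg-\frac\sigma\lambda q^2-qg+(x-q)q+xu\Big]+\gamma^2P,$$

where

$$P=\lambda g^2+\frac{(\sigma q+\lambda g)^2}\lambda+q^2+u^2.$$

Let $z=w+q+\lambda x=(2-\sigma)q+(\sigma+\lambda)x$. The bracket equals

$$-gz+(2-\sigma)xq-\Big(1+\frac\sigma\lambda\Big)q^2=ez-D.$$

By Cauchy–Schwarz, $z^2\le((2-\sigma)^2+\sigma+\lambda)D\le6D$, so $2ez\le D+6e^2$. Cauchy–Schwarz also gives

$$\begin{aligned}\lambda g^2&\le(1+\lambda)(\lambda x^2+e^2)\le3(D+e^2),\\(\sigma q+\lambda g)^2/\lambda&\le(\sigma+1+\lambda)\big(\tfrac\sigma\lambda q^2+\lambda x^2+e^2\big)\le4(D+e^2),\\u^2&\le(1+\lambda+\lambda^2)(q^2+\lambda x^2+e^2)\le7(D+e^2).\end{aligned}$$

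Together with $q^2\le D$, these bounds yield

$$\Delta\phi\le-\gamma D+6\gamma e^2+15\gamma^2(D+e^2).\tag{11}$$

*One step for the whole system.* Let $\mathcal D$ be the sum of $D$ over all modes. Let $\mathcal E=\|E^t\|_F^2$, which is at least the sum of $e^2$ over all modes. Since $\Pi V^t=0$, the bound on $u^2$ gives $\|V^t\|_F^2\le7\gamma^2(\mathcal D+\mathcal E)$. Moreover, $Y^{t+1}-\hat X^{t+1}=E^t+V^t$. Young's inequality with parameter $\omega/2$ gives

$$(1-\omega)\|Y^{t+1}-\hat X^{t+1}\|_F^2\le\Big(1-\frac\omega2\Big)\mathcal E+\frac{14\gamma^2}\omega(\mathcal D+\mathcal E).\tag{12}$$

For $\gamma=\omega/60$, we have $15\gamma^2+14\gamma^2/\omega\le\gamma/2$ and $\omega/2=30\gamma$. Sum (11) over the modes, add (12), and use (10):

$$\begin{aligned}\Phi(Y^{t+1},M^{t+1})+(1-\omega)\|Y^{t+1}-\hat X^{t+1}\|_F^2&\le\Phi(X^t,M^t)+\mathcal E-\frac\gamma2(\mathcal D+\mathcal E)\\&\le\Big(1-\frac{\gamma\sigma}{10}\Big)\big(\Phi(X^t,M^t)+\mathcal E\big).\end{aligned}\tag{13}$$

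*Inputs and compression.* Set $Y^0=0$, so that $X^t=Y^t+J^t$ for all $t\ge0$. Define $a_t,b_t\ge0$ by

$$a_t^2=\mathbb E_\zeta\big[\Phi(X^t,M^t)+\|E^t\|_F^2\big],\qquad b_t^2=\mathbb E_\zeta\big[\Phi(Y^t,M^t)+(1-\omega)\|Y^t-\hat X^t\|_F^2\big].$$

Then $b_0=0$. Since $\gamma\sigma/10=2/\tau_0$, (13) gives $b_{t+1}\le\exp(-1/\tau_0)\,a_t$.

Applying (2) conditionally on the past gives $\mathbb E_\zeta\|E^t\|_F^2\le(1-\omega)\mathbb E_\zeta\|Y^t-\hat X^t+J^t\|_F^2$. By Minkowski's inequality and (10),

$$a_t\le b_t+\big(\Phi(J^t,0)+\|J^t\|_F^2\big)^{1/2}\le b_t+2\|J^t\|_F.$$

Thus $b_{t+1}\le\exp(-1/\tau_0)(b_t+2\|J^t\|_F)$. Iterating this inequality and using $\mathbb E_\zeta\|(I-\Pi)Y^t\|_F^2\le b_t^2$ proves the lemma. ∎

### B. Proof of Lemma 2

We first show that $d_k\le\gamma\,\psi(\gamma(k+1))$, where

$$\psi(u)=\min\big\{2,\ \sqrt{2/u},\ 5\Lambda/u,\ 3\sqrt n\,e^{-\delta u}\big\}.$$

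*First bound.* The matrix $B$ is stochastic and $\|L\|_\infty\le2$, so $d_k\le2\gamma$.

*Second bound.* We have $\gamma LB^k=B^k-B^{k+1}$ and $B^k=\sum_jp_k(j)A^j$, where $p_k$ is the $\mathrm{Binomial}(k,\gamma)$ mass function. Also,

$$\frac{p_k(j)}{p_{k+1}(j)}=\frac{k+1-j}{(k+1)(1-\gamma)}.$$

With $Z\sim p_{k+1}$, it follows that

$$d_k\le\sum_j|p_k(j)-p_{k+1}(j)|=\frac{\mathbb E|Z-(k+1)\gamma|}{(k+1)(1-\gamma)}\le\sqrt{\frac{2\gamma}{k+1}}.$$

*Third bound.* We adapt Stein's interpolation argument for the analyticity of symmetric Markov semigroups [15]. The spectrum of $B$ lies in $[1/2,1]$, so $B^z$ is an entire function of $z$. Fix $i\in[n]$ and $s\in\{\pm1\}^n$, and let $h(z)=(B^zs)_i$.

For $\operatorname{Re}z\ge0$, the spectral theorem gives $|h(z)|\le\sqrt n$. For $y\in[0,1]$, the binomial series gives

$$\|B^y\|_\infty\le\sum_{j\ge0}\Big|\binom yj\Big|(2\gamma)^j=2-(1-2\gamma)^y\le\frac32.$$

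Since integer powers of $B$ are stochastic, $|h|\le3/2$ on $[0,\infty)$. Apply Hadamard's three-lines theorem to $\xi\mapsto h(e^\xi)$ on the two strips $0\le\pm\operatorname{Im}\xi\le\pi/2$. This gives

$$|h(z)|\le\tfrac32\,n^{|\arg z|/\pi}\qquad\text{for }\operatorname{Re}z>0.$$

On the circle of radius $y/\Lambda$ about a point $y>0$, we have $|\arg z|\le\arcsin(1/\Lambda)\le\pi/(2\Lambda)$. Hence $|h|\le\frac32\sqrt e\le\frac52$ on that circle, and Cauchy's estimate gives $|h'(y)|\le5\Lambda/(2y)$.

Integrating over $[k,k+1]$ and maximizing over $i$ and $s$ gives $d_k\le5\Lambda/(2k)\le5\Lambda/(k+1)$ for $k\ge1$. The case $k=0$ follows from the first bound.

*Fourth bound.* The row-sum norm is at most $\sqrt n$ times the spectral norm. Thus $d_k\le2\gamma\sqrt n(1-\gamma\delta)^k\le3\gamma\sqrt n\,e^{-\delta\gamma(k+1)}$.

*The sums.* Since $\psi$ is nonincreasing, $\sum_kd_k^2\le\gamma\int_0^\infty\psi^2$ and $\sum_kd_k\le\int_0^\infty\psi$. Splitting the first integral at $1/2$ and $25\Lambda^2/2$ gives

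$$\int_0^\infty\psi^2\le2+2\log(25\Lambda^2)+2\le4\log(14\Lambda).$$

Splitting the second at $\Lambda$ and $\Lambda/\delta^2$ gives

$$\int_0^\infty\psi\le2\sqrt{2\Lambda}+10\Lambda\log\frac1\delta+\frac{3\sqrt n}\delta e^{-\Lambda/\delta}\le3\Lambda+10\Lambda\log\frac1\delta+1\le K-1.$$

Here we used $\delta^{-1}e^{-\Lambda/\delta}\le1/(en)$ and $n\ge2$.

Finally, $\|B^k-\Pi\|_\infty\le\min\{2,\sqrt n(1-\gamma\delta)^k\}$. Splitting the sum at $\lceil\log n/(2\gamma\delta)\rceil$ bounds it by $2+\Lambda/(\gamma\delta)\le2\Lambda/(\gamma\delta)$. ∎

### C. Proof of Lemma 3

Condition on the signals. For a random matrix $Z$ with rows $Z_i$, let $\|Z\|_*=\max_i(\mathbb E_\zeta\|Z_i\|^2)^{1/2}$. By Minkowski's inequality, $\|HZ\|_*\le\|H\|_\infty\|Z\|_*$ for every deterministic matrix $H$. Also, $\|U^s\|_*\le\sqrt m\,G$.

With $E^t=X^t-\hat X^{t+1}$, the rule (3) becomes $X^{t+1}=BX^t+\gamma LE^t+U^{t+1}$. Therefore

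$$X^t=\sum_{s=0}^tB^{t-s}U^s+\sum_{s=0}^{t-1}\gamma LB^{t-1-s}E^s.\tag{14}$$

We prove by induction that

$$\|E^t\|_*\le b:=\frac{4KG\sqrt{m(1-\omega)}}\omega.$$

For $t=0$, (2) gives $\|E^0\|_*\le G\sqrt{m(1-\omega)}\le b$. Suppose that the bound holds up to time $t$. By (14),

$$X^{t+1}-X^t=U^{t+1}-\sum_{s=0}^t\gamma LB^{t-s}U^s+\gamma LE^t-\sum_{s=0}^{t-1}\gamma^2L^2B^{t-1-s}E^s.$$

The last sum contains two factors of $L$, so we can use $\|\gamma^2L^2B^k\|_\infty\le d_{\lfloor k/2\rfloor}^2$. Lemma 2 and $\gamma\le\gamma_0$ give

$$\|X^{t+1}-X^t\|_*\le K\sqrt m\,G+\big(2\gamma+8\gamma\log(14\Lambda)\big)b\le K\sqrt m\,G+\frac{\omega b}4.$$

The next input to $Q$ is $X^{t+1}-\hat X^{t+1}=E^t+X^{t+1}-X^t$. Applying (2) to each row,

$$\|E^{t+1}\|_*\le\sqrt{1-\omega}\Big(b+\frac{\omega b}4+K\sqrt m\,G\Big)\le\Big(1-\frac\omega2\Big)\Big(1+\frac\omega4\Big)b+\frac{\omega b}4\le b.$$

This completes the induction.

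Now $\varphi_{iv}^t=X_{iv}^t-X_{iw}^t$. The contribution of the first sum in (14) to this difference is within $G\sum_k\|B^k-\Pi\|_\infty\le2G\Lambda/(\gamma\delta)$ of $S_v^t$. The contribution of the second sum has root mean square at most $\sqrt2\,Kb$. Since $4\sqrt2\le6$, the lemma follows. ∎

### D. Proof of Lemma 4

Fix $\theta_v\notin\Theta^\star$, and let $N^t=S_v^t-S_v^0+tC(\theta_v)$. Each increment of $N^t$ is a sum of $n$ independent centered variables, each confined to an interval of length $2G/n$. By Hoeffding's lemma, for every $\beta>0$ the process

$$\exp\big(\beta N^t-t\beta^2G^2/(2n)\big)$$

is a nonnegative supermartingale with initial value one.

Take $\beta=anC(\theta_v)/G^2$. If $N^t>aC(\theta_v)t$ for some $t\ge T'$, then the supermartingale exceeds $\exp(a^2nC_1^2T'/(2G^2))$. By the maximal inequality for nonnegative supermartingales, this has probability at most $\exp(-a^2nC_1^2T'/(2G^2))$. A union bound over $\theta_v$ finishes the proof. ∎

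### E. Proof of Lemma 5

There is $c_0>0$ such that, for every even $N\ge4$, some $3$-regular graph on $N$ vertices has a combinatorial Laplacian with second-smallest eigenvalue at least $c_0$. For large $N$ this follows from [19]. For the finitely many other values, any connected $3$-regular graph will do.

Let $\delta_0=(36/c_0+12)^{-1}$ and $h=\lfloor\sqrt{\delta_0/\delta}\rfloor\ge1$. Let $N$ be the least even integer with $N\ge n_0/h$. Since $n_0\ge24h$, we have $N\ge24$. Take such a graph on $N$ vertices and replace each edge by a path of $h$ edges. The resulting graph has $n=N+\frac32N(h-1)$ vertices, and

$$n_0\le Nh\le n\le\tfrac32Nh\le2n_0.$$

*Spectral gap.* Let $f$ be a function on the vertices, and let $\bar f$ be its mean over the $N$ original vertices. Let $\mathcal E_p$ be the sum of the squared increments of $f$ along a path $p$, and let $\mathcal E=\sum_p\mathcal E_p$.

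Any two vertices $u,v$ of $p$ satisfy $(f(u)-f(v))^2\le h\mathcal E_p$. Hence the sum of $(f-\bar f)^2$ over the original vertices is at most $h\mathcal E/c_0$. An interior vertex $v$ of a path $p$ with endpoint $u$ satisfies $(f(v)-\bar f)^2\le2(f(u)-\bar f)^2+2h\mathcal E_p$. Each original vertex is an endpoint of three paths, so

$$\sum_v(f(v)-\bar f)^2\le\big(1+6(h-1)\big)\frac{h\mathcal E}{c_0}+2h^2\mathcal E\le\frac{h^2}{6\delta_0}\,\mathcal E.$$

The Laplacian $\mathcal L$ of the subdivided graph thus has second-smallest eigenvalue $\lambda\ge6\delta_0/h^2\ge6\delta$. Its largest eigenvalue is at most $6$. Hence $A=I-(\delta/\lambda)\mathcal L$ is a positive semidefinite mixing matrix with positive diagonal and spectral gap exactly $\delta$.

*Volume growth.* Let $o$ be an original vertex, $j=\lfloor\log_2(N/12)\rfloor\ge1$, and $R=jh$. The ball of radius $R$ about $o$ has at most

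$$1+3h(2^j-1)\le hN/4\le n/4$$

vertices. Finally, $h\ge\frac12\sqrt{\delta_0/\delta}$, the integer $j$ is at least an absolute constant times $\log N$, and $N\ge2n/(3h)\ge n\sqrt\delta$. These three bounds give $R\ge c'\delta^{-1/2}\log(n\sqrt\delta)$. ∎
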